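# The Communication Cost of the Covariance in Distributed Inner-Product Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse water-filling is the optimal way to compress Gaussian vectors for inner-product estimation at another machine, provided that the sender knows the covariance of the receiver's data. Tavassolipour, Motahari and Manzuri Shalmani budget $O(d^2)$ bits for sending this matrix. We determine what it really costs. At rate $R$ per sample, coming within a factor $1+\varepsilon$ of the optimal distortion takes $\Theta\big(dR+d\min\{d,R/\sqrt\varepsilon\}\ln(1/\varepsilon)\big)$ bits of feedback in the worst case. Hence $d^2$ bits are far too many at low rates and too few at high rates. For every spectrum, we give a closed-form lower bound on the total communication of interactive protocols, and we determine the overhead of two-round protocols within a factor of ten, up to logarithmic terms. The main tool is a two-sided estimate of the orthogonal spherical integral whose constants do not depend on the dimension.

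## 1 Introduction

Learning a Gaussian process from distributed data requires inner products between samples stored on different machines. Tavassolipour et al. [1] studied this task for a sender with $n$ Gaussian samples of covariance $Q_x$ and a receiver whose data have covariance $Q_y$. They showed that the optimal rate $R^*=\sum_i r_i$ is given by reverse water-filling on the eigenvalues of $Q_xQ_y$. Each of their three schemes begins by shipping the receiver's covariance to the sender, which they count as $O(d^2)$ bits. Their optimality theorem does not cover this step. It need not be small: their experiments have 25 samples per machine in up to 21 dimensions.

In this paper, we show how far this step can be improved. Logarithms are natural and communication is measured in nats. For $n\ge d$, every interactive protocol that reaches the water-filling distortion must communicate at least
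$$n\sum_i r_i+\frac12\sum_{i<j}\ln\Big(1+\frac nd\sinh^2(r_i-r_j)\Big).\tag{1}$$
The first term is the cost found in [1]. The second is the price of the covariance, and we give matching schemes under mild conditions on the spectrum. We also find the worst-case feedback up to universal constants. For a fixed tolerance it is $\Theta(dR)$, and at high rates it is $(d-1+o(1))R$.

Recent work on quantized matrix multiplication uses the same weighted distortion, with the weight matrix known to the encoder [2], [3]. Harbuzova et al. [4] proved that hiding this matrix from the *decoder* costs at most 0.11 bit per dimension. Our problem is the opposite one. Martinian et al. [5] showed that scalar weights known only to the decoder are useless, which is why feedback is needed.

The closest quantitative results concern limited feedback in multi-antenna systems. Jindal [6] showed that feedback in broadcast channels must grow like $d-1$ times the rate per user, and our rank-one example is a source-coding analogue. Dai et al. [7] bounded the quantization error of a random subspace, which corresponds to a spectrum with two levels. For fixed $d$ and large $n$, the second term of (1) has the form $\frac12\ln n$ per parameter, familiar from universal coding [8].

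A general spectrum leads to the spherical integral over the orthogonal group. Its limits as $d\to\infty$ are known in variational form at full rank [9] and explicitly at rank one [10]. Graczyk and Sawyer [11] estimated it by a product over pairs of eigenvalues, up to factors that depend on $d$. Such factors hide the $d^2$ term that we wish to measure. Theorems 3 and 4 give a product estimate with universal constants, which to our knowledge is new.

Section 2 gives background on spherical integrals, and Section 3 defines the problem. Section 4 reduces the problem to a spherical integral and estimates it. Section 5 derives the communication costs.

## 2 Spherical Integrals

Let $U$ be a Haar-distributed orthogonal $d\times d$ matrix. For $a,b\in\mathbb R^d$, the spherical integral is
$$\mathcal I(a,b)=\mathbb E\exp\Big(\sum_{i,j}a_ib_jU_{ij}^2\Big)=\mathbb E\exp\operatorname{tr}\big(\operatorname{diag}(a)\,U\operatorname{diag}(b)\,U^T\big).$$
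For nonincreasing $a$ and $b$, define
$$\Delta_{a,b}(U)=\langle a,b\rangle-\sum_{i,j}a_ib_jU_{ij}^2,\qquad \Gamma(a,b)=-\ln\mathbb E\,e^{-\Delta_{a,b}(U)}=\langle a,b\rangle-\ln\mathcal I(a,b).$$
The matrix $(U_{ij}^2)$ is doubly stochastic, so $\Delta_{a,b}\ge0$. We will compare $\Gamma$ with
$$F(a,b)=\frac12\sum_{i<j}\ln\Big(1+\frac{2z_{ij}}d\Big),\qquad z_{ij}=(a_i-a_j)(b_i-b_j).$$

We use the following facts about the Dunkl kernel [12], [13]. For $\kappa>0$ and $b\in\mathbb R^d$, there is a real-analytic function $f:\mathbb R^d\to\mathbb R$ with $f(0)=1$ and
$$\partial_if(v)+\kappa\sum_{j\ne i}\frac{f(v)-f(s_{ij}v)}{v_i-v_j}=b_if(v),\qquad i=1,\dots,d,\tag{2}$$
where $s_{ij}$ exchanges coordinates $i$ and $j$. Write $a^w=(a_{w(1)},\dots,a_{w(d)})$ for a permutation $w$. For $\kappa=1/2$,
$$\mathcal I(a,b)=\frac1{d!}\sum_wf(a^w).\tag{3}$$

## 3 Problem Definition

Machine $\mathcal M_x$ holds $X=(x_1,\dots,x_n)$, drawn i.i.d. from $\mathcal N(0,Q_x)$. Both machines know $Q_x\succ0$. Machine $\mathcal M_y$ holds arbitrary points $y_1,\dots,y_N$, with $Q_y=\frac1N\sum_jy_jy_j^T$.

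Replacing $x$ by $Q_x^{-1/2}x$ and $y$ by $Q_x^{1/2}y$ preserves inner products. We therefore take $Q_x=I$, and write $Q$ for the receiver's matrix. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ are those of the original $Q_xQ_y$. We treat $\lambda\neq0$ as public, which only strengthens the lower bounds.

In a *protocol*, the machines share a random string independent of the data and exchange bits. The shared string and the previous bits determine who speaks next and when the exchange ends. Then $\mathcal M_y$ outputs arbitrary estimates $\hat g_{lj}$ of the inner products. A protocol is *two-round* if all bits of $\mathcal M_y$ precede all bits of $\mathcal M_x$, as in [1].

**Definition 1.** A protocol has costs $(B,R,D)$ if the following hold for every dataset of $\mathcal M_y$ with spectrum $\lambda$. In expectation, $\mathcal M_y$ sends at most $B$ nats and $\mathcal M_x$ sends at most $nR$ nats, where one bit counts as $\ln2$ nats. Moreover,
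$$\frac1{nN}\sum_{l,j}\mathbb E\big(\langle x_l,y_j\rangle-\hat g_{lj}\big)^2\le D.$$
A triple is *achievable* if it is the limit of the costs of a sequence of protocols with $n\to\infty$.

The benchmark is the case where $Q$ is public. By [1, Theorems 1 and 2], its rate–distortion curve is parametrized by a water level $\theta>0$:
$$r_i=\tfrac12\ln\max\{1,\lambda_i/\theta\},\qquad R^*=\sum_ir_i,\qquad D^*=\sum_i\min\{\lambda_i,\theta\}.\tag{4}$$
We call component $i$ *active* if $r_i>0$.

## 4 Feedback Schemes

### 4.1 Compression with Feedback

Let $\mathcal S=\{\sigma:0<\sigma_1\le\dots\le\sigma_d\le1\}$ and $\mathcal R(\sigma)=-\frac12\sum_i\ln\sigma_i$. For a positive definite matrix we likewise write $\mathcal R(\Sigma)=-\frac12\ln\det\Sigma$. For $s,t>0$, put
$$V(s,t)=\inf_{\sigma\in\mathcal S}\Big[s\mathcal R(\sigma)+t\langle\lambda,\sigma\rangle+\Gamma(\lambda,-t\sigma)\Big].$$
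Without the last term, this is the Lagrangian of reverse water-filling. The next two theorems show that the last term is the cost of the unknown eigenvectors.

**Theorem 1.** *Every two-round protocol satisfies $B+sR+tD\ge V(s,t)$. Every protocol satisfies $B+sR+tD\ge V(s,t)-s\sqrt{d^3/n}$.*

*Proof.* Rotate a fixed dataset by a Haar matrix $U$ independent of $X$, so that $Q=U\operatorname{diag}(\lambda)U^T$. Let $\Pi$ consist of the shared string and the transcript. The inputs consistent with $\Pi$ form a product set, so $X$ and $U$ are independent given $\Pi$. This standard rectangle argument is applied to a single Gaussian inner product in [14].

Given $X$, the shared string and the previous bits, a bit of $\mathcal M_x$ is determined, and a bit of $\mathcal M_y$ has entropy at most $\ln2$. The chain rule gives $I(U;\Pi)\le I(U;\Pi\mid X)\le B$. In the same way, $I(X;\Pi)\le nR$.

Put $\Sigma=\frac1n\sum_l\operatorname{Cov}(x_l\mid\Pi)$. Then
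$$R\ge\mathbb E\,\mathcal R(\Sigma),\qquad D\ge\mathbb E\operatorname{tr}(\Sigma Q),\qquad \mathbb E[\Sigma\mid U]\preceq I.\tag{5}$$
The first inequality follows from $I(X;\Pi)\ge\sum_lI(x_l;\Pi)$, the Gaussian bound on entropy, and concavity of $\ln\det$. The second holds because the best estimate given $(\Pi,U)$ is $\langle\mathbb E[x_l\mid\Pi],y_j\rangle$. The third is the law of total covariance, conditionally on $U$.

Let $T\succeq0$ be any function of $\Pi$, with eigenvalues $\sigma_1\le\dots\le\sigma_d$, and let $\mu$ be nonincreasing. Apply the Gibbs inequality $\mathrm{KL}(P\|P_0)+\mathbb E_Ph\ge-\ln\mathbb E_{P_0}e^{-h}$, with $P$ the law of $U$ given $\Pi$ and $P_0$ Haar measure. Averaging over $\Pi$ gives
$$B+t\,\mathbb E\operatorname{tr}\big(TU\operatorname{diag}(\mu)U^T\big)\ge\mathbb E\big[t\langle\mu,\sigma\rangle+\Gamma(\mu,-t\sigma)\big].\tag{6}$$
We use this with $\mu=\lambda$ and a suitable $T\preceq I$.

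For a two-round protocol, let $T$ be the conditional mean of $\Sigma$ given the feedback and the shared string. These are independent of $X$, so $T\preceq I$. Given them, $\Sigma$ is independent of $U$, so $\mathbb E\operatorname{tr}(TQ)=\mathbb E\operatorname{tr}(\Sigma Q)\le D$. Jensen's inequality gives $\mathbb E\mathcal R(T)\le R$. The first claim now follows from (6).

For a general protocol, obtain $T$ by truncating the eigenvalues of $\Sigma$ at 1. Then $\operatorname{tr}(TQ)\le\operatorname{tr}(\Sigma Q)$ and $\mathcal R(T)\le\mathcal R(\Sigma)+\frac12\operatorname{tr}(\Sigma-I)_+$. Let $S=\frac1n\sum_lx_lx_l^T$, so that $\Sigma\preceq\mathbb E[S\mid\Pi]$. The function $\operatorname{tr}(\cdot)_+$ is monotone and convex, so
$$\mathbb E\operatorname{tr}(\Sigma-I)_+\le\sqrt d\;\mathbb E\|S-I\|_F\le\sqrt{d^2(d+1)/n}.$$
The second claim follows from (6). ∎

For the matching scheme we use the channel simulation theorem of Li and El Gamal [15]. Let $(A,A')$ be a pair of random variables with mutual information $J$. With shared randomness, an encoder that sees $A$ can make a decoder produce $A'$, with the correct joint law, using a prefix-free message of expected length at most
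$$\ell(J)=J+\ln(1+J)+4\quad\text{nats}.$$

**Theorem 2.** *Let $\sigma\in\mathcal S$, $t>0$ and $\Gamma=\Gamma(\lambda,-t\sigma)$. There is $J\in[0,\Gamma]$ such that, for every $n$, a two-round protocol has costs*
$$B=\ell(J),\qquad nR=\ell\big(n\mathcal R(\sigma)\big),\qquad D=\langle\lambda,\sigma\rangle+\frac{\Gamma-J}t.$$

*Proof.* Both machines first rotate their data by a shared Haar matrix. Then $Q=U\operatorname{diag}(\lambda)U^T$, where $U$ is Haar distributed and known to $\mathcal M_y$.

Let $Z$ be independent of $U$, with density $e^{\Gamma-t\Delta_{\lambda,-\sigma}}$ relative to Haar measure, and put $W=UZ$. Then $W$ is Haar distributed, and
$$J:=I(U;W)=\Gamma-t\,\mathbb E\Delta_{\lambda,-\sigma}(Z).$$
Machine $\mathcal M_y$ conveys $W$ by channel simulation.

Put $\Sigma=W\operatorname{diag}(\sigma)W^T$. Machine $\mathcal M_x$ simulates, jointly for all $l$, the channel
$$\hat x_l=(I-\Sigma)x_l+(\Sigma-\Sigma^2)^{1/2}g_l,\qquad g_l\sim\mathcal N(0,I).$$
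Its mutual information is $n\mathcal R(\sigma)$ and its error covariance is $\Sigma$. The estimates $\langle\hat x_l,y_j\rangle$ have distortion $\mathbb E\operatorname{tr}(\Sigma Q)=\langle\lambda,\sigma\rangle+\mathbb E\Delta_{\lambda,-\sigma}(Z)$. ∎

Thus $V(s,t)$ is attained up to the logarithmic terms in $\ell$. It remains to evaluate $\Gamma$.

### 4.2 Per-Pair Estimate of the Spherical Integral

The next theorem says that aligning two bases costs at least as much as pinning down one independent Gaussian angle, of variance $1/d$, for each pair of directions.

**Theorem 3.** *For every $d$ and all nonincreasing $a,b\in\mathbb R^d$, we have $\Gamma(a,b)\ge F(a,b)$. That is,*
$$\mathcal I(a,b)\le e^{\langle a,b\rangle}\prod_{i<j}\Big(1+\frac{2(a_i-a_j)(b_i-b_j)}d\Big)^{-1/2}.$$

*Proof.* We differentiate a sum of squares of the Dunkl kernel along rays. De Jeu [16] used this device to obtain the exponential factor. The product will come from a finer treatment of the cross terms.

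Take $f$ from (2), and put $f_w(t)=e^{-t\langle a,b\rangle}f(ta^w)$. Multiply (2) by $v_i$, sum over $i$, and set $v=ta^w$. This gives
$$tf_w'=-t\langle a-a^w,b\rangle f_w-\kappa\sum_{i<j}\big(f_w-f_{w(ij)}\big),$$
where $w(ij)$ is $w$ composed with the transposition of $i$ and $j$. Define
$$y^w_{ij}=\frac{t\,(a_{w(i)}-a_{w(j)})(b_i-b_j)}{\kappa d},\qquad y_{ij}=\frac{tz_{ij}}{\kappa d}\ge0.$$
The identity $\sum_{i<j}(v_i-v_j)(b_i-b_j)=d\langle v,b\rangle-\sum_iv_i\sum_jb_j$ shows that
$$t\langle a-a^w,b\rangle=\kappa\sum_{i<j}(y_{ij}-y^w_{ij}).$$
Therefore $M(t)=\sum_wf_w(t)^2$ satisfies
$$-\frac{tM'}{2\kappa}=\sum_{i<j}\sum_w\Big[(1+y_{ij}-y^w_{ij})f_w^2-f_wf_{w(ij)}\Big].\tag{7}$$

Let $g(y)=1/(1+y)$ for $y\ge0$ and $g(y)=1-y$ for $y<0$. Since $g(y)g(-y)=1$,
$$2f_wf_{w(ij)}\le g(y_{ij}^w)f_w^2+g(-y_{ij}^w)f_{w(ij)}^2.$$
Also $y_{ij}^{w(ij)}=-y_{ij}^w$. Summing over $w$ gives $\sum_wf_wf_{w(ij)}\le\sum_wg(y^w_{ij})f_w^2$. Substituting in (7),
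$$-\frac{tM'}{2\kappa}\ge\sum_wf_w^2\sum_{i<j}\big[y_{ij}-\chi(y^w_{ij})\big],\qquad \chi(y)=y-1+g(y)=\frac{y_+^2}{1+y_+}.\tag{8}$$

We claim that, for every $w$,
$$\sum_{i<j}\chi(y_{ij}^w)\le\sum_{i<j}\chi(y_{ij}).\tag{9}$$
Put $c=t/(\kappa d)$ and $H(p,q)=\chi(cpq)$. The derivative $\chi'$ is continuous, nondecreasing, and zero on $(-\infty,0]$. Hence $\partial_pH=cq\,\chi'(cpq)$ is nondecreasing in $q$, for either sign of $p$. So $H$ is supermodular. Removing inversions of $w$ one at a time gives the rearrangement inequality
$$\sum_iH(a_{w(i)}-\alpha,\,b_i-\beta)\le\sum_iH(a_i-\alpha,\,b_i-\beta)\qquad\text{for all }\alpha,\beta.$$
Apply it first in $i$ with $j$ fixed. Then use $H(p,q)=H(-p,-q)$ to apply it in $j$ with $i$ fixed:
$$\sum_{i,j}H(a_{w(i)}-a_{w(j)},b_i-b_j)\le\sum_{i,j}H(a_i-a_{w(j)},b_i-b_j)\le\sum_{i,j}H(a_i-a_j,b_i-b_j).$$
The outer sums are twice the two sides of (9), which proves the claim.

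By (8) and (9),
$$-\frac{tM'}{2\kappa}\ge M\sum_{i<j}\frac{y_{ij}}{1+y_{ij}}.$$
Integrating from $M(0)=d!$ gives $M(1)\le d!\prod_{i<j}(1+z_{ij}/(\kappa d))^{-2\kappa}$. By Cauchy–Schwarz,
$$\frac1{d!}\sum_wf_w(1)\le\prod_{i<j}\Big(1+\frac{z_{ij}}{\kappa d}\Big)^{-\kappa}.$$
Set $\kappa=1/2$ and use (3). ∎

For the opposite direction, put
$$\omega(y)=\min\{\ln(1+11y),\ \tfrac52\ln(1+y)\}.$$
This function is increasing and concave, with $\omega(0)=0$.

**Theorem 4.** *For every $d$ and all nonincreasing $a,b\in\mathbb R^d$, we have $\Gamma(a,b)\le10F(a,b)$. If $a_d\ge0$, then also*
$$\Gamma(a,b)\le\frac12\sum_{i<j}\omega\Big(\frac{2a_i(b_i-b_j)}{d-i+1}\Big).\tag{10}$$

*Proof.* We first show that, for $v$ uniform on the unit sphere of $\mathbb R^m$ and $c_2,\dots,c_m\ge0$,
$$-\ln\mathbb E\exp\Big(-\sum_{j\ge2}c_jv_j^2\Big)\le\frac12\sum_{j\ge2}\omega(2c_j/m).\tag{11}$$
The variables $p_j=v_j^2$ have density proportional to $\prod_{j\ge1}p_j^{-1/2}$ on the simplex. Choose $h_j\in(0,1]$. Map the simplex into itself by $p_j'=h_jp_j$ for $j\ge2$ and $p_1'=p_1+\sum_{j\ge2}(1-h_j)p_j$. By a change of variables, the expectation in (11) is at least
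$$\prod_{j\ge2}h_j^{1/2}\cdot\mathbb E\Big[(p_1/p_1')^{1/2}\exp\Big(-\sum_{j\ge2}c_jh_jp_j\Big)\Big].$$
We have $p_1'/p_1\le\prod_{j:h_j<1}(1+p_j/p_1)$. The angle of $(v_1,v_j)$ is uniform, so $\mathbb E\ln(1+p_j/p_1)=\ln4$.

Now apply Jensen's inequality, and write $y=2c_j/m$. Coordinate $j$ contributes $y/2$ if we take $h_j=1$. When $y\ge1$, it contributes at most $\frac12\ln(4ey)$ if we take $h_j=1/y$. Switching between these choices at $y=1$ gives at most $\frac12\ln(1+11y)$. Switching at $y=4$ gives at most $\frac54\ln(1+y)$. The better choice therefore gives (11).

Next, let $a_d\ge0$. The rows of $U$ are unit vectors, so
$$\Delta_{a,b}(U)=\sum_{i,j}a_i(b_i-b_j)U_{ij}^2\le\sum_{i<j}a_i(b_i-b_j)U_{ij}^2.$$
Given the earlier rows, row $i$ is uniform on the unit sphere of a subspace of dimension $d-i+1$. Restrict the form $\sum_{j>i}a_i(b_i-b_j)v_j^2$ to this subspace. By interlacing, its smallest eigenvalue is zero, and the other $d-i$ are bounded by the numbers $a_i(b_i-b_j)$, $j>i$, in order. Applying (11) row by row proves (10).

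Finally, $\Gamma$ and $F$ are unchanged when a constant is added to $a$. So assume $a_m=0$, where $m=\lceil d/2\rceil$. Write $a=a'+a''$, with $a'=\max(a,0)$ and $a''=\min(a,0)$.

The product $\mathcal I(a',b)\,\mathcal I(a'',b)$ equals $\mathbb E\,\mathcal I(\zeta,b)$, where $\zeta$ is the spectrum of the sum of independent Haar conjugates of $\operatorname{diag}(a')$ and $\operatorname{diag}(a'')$. By Ky Fan's inequality, $a$ majorizes $\zeta$. Since $\mathcal I(\cdot,b)$ is convex and symmetric, $\mathcal I(\zeta,b)\le\mathcal I(a,b)$. Hence
$$\Gamma(a,b)\le\Gamma(a',b)+\Gamma(a'',b).$$

Apply (10) to $(a',b)$. Only rows $i<m$ contribute. In such a row the terms increase with $j$, and $a_i(b_i-b_j)\le z_{ij}$ for $j\ge m$. So the sum over $j>i$ is at most
$$\frac{d-i}{d-m+1}\sum_{j\ge m}\omega\Big(\frac{2z_{ij}}{d-i+1}\Big)\le2\sum_{j\ge m}\omega\Big(\frac{2z_{ij}}d\Big),$$
by concavity of $\omega$ and $d-m+1\ge d/2$. Thus $\Gamma(a',b)\le5F(a,b)$.

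Negating and reversing both vectors preserves $\Gamma$ and $F$. Since $m\ge d/2$, the same argument gives $\Gamma(a'',b)\le5F(a,b)$. ∎

Theorem 3 is sharp at both ends. Suppose that $a$ and $b$ each have distinct entries. As $t\to0$, both $\Gamma(a,tb)$ and $F(a,tb)$ equal $t\sum_{i<j}z_{ij}/d+O(t^2)$. As $t\to\infty$, their ratio tends to 1 by (10).

The four theorems determine the overhead of two-round protocols for every $n$, $d$ and $\lambda$. Let $e(\sigma)\ge0$ be the excess of $s\mathcal R(\sigma)+t\langle\lambda,\sigma\rangle$ over its minimum on $\mathcal S$, and put
$$\Psi=\inf_{\sigma\in\mathcal S}\big[e(\sigma)+F(\lambda,-t\sigma)\big].$$
Apart from the logarithmic terms in $\ell$, the least value of $B+sR+tD$ exceeds its value for public $Q$ by an amount between $\Psi$ and $10\Psi$.

## 5 Cost of the Covariance

### 5.1 Total Communication

Fix a water level $\theta$, with $r_i$, $R^*$ and $D^*$ as in (4). Define
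$$L(\nu)=\frac12\sum_{i<j}\ln\big(1+\nu\sinh^2(r_i-r_j)\big).$$
The curve (4) has slope $dR^*/dD^*=-1/(2\theta)$, so we charge excess distortion at this exchange rate.

**Theorem 5.** *For every $n$ and every $s\ge d$, every protocol satisfies*
$$B+s(R-R^*)+\frac s{2\theta}(D-D^*)\ge L(s/d).\tag{12}$$
*Conversely, put $L=L(n/d)$. There is a two-round protocol with*
$$B+n(R-R^*)+\frac n{2\theta}(D-D^*)\le\Gamma+\ln(1+\Gamma)+\ln(1+nR^*)+8,$$
*where the number $\Gamma$ obeys the following bounds.*

*(a) If no eigenvalue lies in $(\theta,2\theta)$, or if all components are active, then $\Gamma\le80L$.*

*(b) If $k$ components are active and any two distinct rates $r_i$ differ by at least $\gamma$, then $\Gamma\le L+\frac{kd}2\ln\big(32(1+\coth\gamma)\big)$.*

*Proof.* We use the setting of (5). Put $\mu_i=\max\{\lambda_i,\theta\}=\theta e^{2r_i}$ and $\bar Q=U\operatorname{diag}(\mu)U^T$. Since $\bar Q\succeq Q$ and $\mathbb E[\Sigma\mid U]\preceq I$,
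$$\mathbb E\operatorname{tr}\big(\Sigma(\bar Q-Q)\big)\le\sum_i(\mu_i-\lambda_i)=d\theta-D^*.$$
Hence $D-D^*\ge\mathbb E\operatorname{tr}(\Sigma\bar Q)-d\theta$.

Let $\sigma_1\le\dots\le\sigma_d$ be the eigenvalues of $\Sigma$. Put
$$\nu=\frac sd,\qquad u_i=\frac{\sigma_i\mu_i}\theta,\qquad \xi_{ij}=\frac{(\mu_i-\mu_j)(\sigma_j-\sigma_i)}\theta\ge0,\qquad\phi(u)=u-1-\ln u\ge0.$$
Apply (6) with $T=\Sigma$ and $t=s/(2\theta)$, and then Theorem 3. The left side of (12) is at least the expectation of
$$\frac s2\sum_i\phi(u_i)+\frac12\sum_{i<j}\ln(1+\nu\xi_{ij})\ \ge\ \frac12\sum_{i<j}\Big[\nu\big(\phi(u_i)+\phi(u_j)\big)+\ln(1+\nu\xi_{ij})\Big].$$

Fix a pair. Write $\delta=r_i-r_j$, $K=e^{2\delta}$, $p=u_i+u_j$, $\xi=\xi_{ij}$ and $\Phi=\phi(u_i)+\phi(u_j)$. Then $p+\xi=Ku_j+u_i/K$, and so
$$p(p+\xi)=u_iu_j(K+1/K)+Ku_j^2+u_i^2/K\ge4u_iu_j\cosh^2\delta.$$
Both $p^2/4$ and $p/4$ are at most $e^{p-2}$. Therefore
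$$e^\Phi(1+\xi)=\frac{e^{p-2}(1+\xi)}{u_iu_j}\ge\cosh^2\delta.$$
Since $\nu\ge1$, it follows that
$$e^{\nu\Phi}(1+\nu\xi)\ge1+\nu(e^\Phi-1)+\nu\xi e^\Phi\ge1+\nu\sinh^2\delta.$$
Taking logarithms and summing over pairs proves (12).

For the converse, use Theorem 2 with $\sigma_i=e^{-2r_i}$ and $t=n/(2\theta)$, and let $\Gamma=\Gamma(\lambda,-t\sigma)$. This gives the displayed bound.

For (a), consider $(\lambda_i-\lambda_j)(\sigma_j-\sigma_i)/\theta$. It equals $4\sinh^2\delta$ if both components are active, and zero if neither is. If only $i$ is active, then $K=\lambda_i/\theta\ge2$, and the quantity is at most
$$K-1\le2(K-1)^2/K=8\sinh^2\delta.$$
Hence $F(\lambda,-t\sigma)\le8L$, and Theorem 4 gives (a).

For (b), use (10). Only pairs with $i\le k$ and $\delta\ge\gamma$ contribute. For these, the argument of $\omega$ is
$$\frac{n(e^{2\delta}-1)}{d-i+1}=\frac{2d\,(1+\coth\delta)}{d-i+1}\cdot\frac nd\sinh^2\delta.$$
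Now use $\omega(y)\le\ln(1+11y)$, the inequality $\ln(1+cy)\le\ln c+\ln(1+y)$ for $c\ge1$, and
$$(d-i)\ln\frac d{d-i+1}\le\frac de.\tag{13}$$
Since $22e^{1/e}<32$, this gives (b). ∎

Taking $s=n$ and $D\le D^*$ in (12) proves (1). Part (b) shows that the leading constant in $L$ cannot be improved.

For example, let $n=d$, so that $L=\sum_{i<j}\ln\cosh(r_i-r_j)$. If one component is active, the data cost $dR^*$ and the covariance costs at least $(d-1)\ln\cosh R^*$. At high rate this nearly doubles the total, however the machines interact.

### 5.2 Feedback at a Fixed Forward Rate

We now keep the forward rate of [1] and minimize the feedback alone. Write $D^*(R)$ for the distortion in (4) at rate $R$. Let $B^*(d,R,\varepsilon)$ be the supremum over spectra of the least $B$ for which $(B,R,(1+\varepsilon)D^*(R))$ is achievable.

**Theorem 6.** *For $d\ge2$, $R\ge1$ and $0<\varepsilon\le1/300$,*
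$$B^*(d,R,\varepsilon)=\Theta\Big(dR+d\min\Big\{d,\frac R{\sqrt\varepsilon}\Big\}\ln\frac1\varepsilon\Big),$$
*with universal constants. For fixed $d$ and $\varepsilon$, we have $B^*(d,R,\varepsilon)/R\to d-1$ as $R\to\infty$. Two-round protocols attain the upper bounds.*

*Proof.* For the first lower bound, take a spectrum of rank one. Then $r_1=R$ and $D^*=\theta$. Inequality (12) with $s=d$ gives
$$B\ge(d-1)\ln\cosh R-d\varepsilon/2.$$
This is $\Omega(dR)$ for $R\ge1$, and it is at least $(d-1)R-d$.

For the second lower bound, put
$$k=\min\big\{\lfloor d/2\rfloor,\lfloor R/\sqrt{8\varepsilon}\rfloor\big\}\ge1,\qquad r=R/k\ge\sqrt{8\varepsilon}.$$
Take $k$ eigenvalues equal to $e^{2r}$ and the others zero, so that $\theta=1$ and $D^*=k$. Apply Theorem 1 with $s=\nu d$, $t=s/2$ and $n\to\infty$, and then Theorem 3. Distributing the single-index terms over pairs as before gives
$$B+\frac{\nu dk\varepsilon}2\ge\inf_{\sigma\in\mathcal S}\frac12\sum_{i\le k<j}\Big[\nu\phi(e^{2r}\sigma_i)+\nu\ln\frac1{\sigma_j}+\ln\big(1+\nu e^{2r}(\sigma_j-\sigma_i)\big)\Big].$$
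All three terms in the bracket are nonnegative, and there are three cases.

- If $\sigma_i\ge e^{-r}$, the first term is at least $\nu r^2/2\ge4\nu\varepsilon$.
- If $\sigma_j\le e^{-r/2}$, the second term is at least $\nu r/2\ge4\nu\varepsilon$.
- Otherwise $e^{2r}(\sigma_j-\sigma_i)\ge e^{3r/2}-e^r\ge r/2$, so the third term is at least $\ln(\nu\sqrt{2\varepsilon})$.

Choose $\nu=\ln(1/\varepsilon)/(8\varepsilon)$. Since $\ln300>4\sqrt2$, every bracket is at least $\frac12\ln(1/\varepsilon)$. There are at least $kd/2$ pairs, so
$$B\ge\Big(\frac18-\frac1{16}\Big)kd\ln\frac1\varepsilon.$$
Together, the two examples prove the lower bounds.

For the upper bound, fix any spectrum and put $\eta=\sqrt{\varepsilon/6}$. We first concentrate the rate on few components. Pool the rates of all components with $0<r_i<\eta$. Hand the pool back to these same components, in order, in portions of size $\eta$ and at most one smaller portion. Call the resulting rates $\rho_1\ge\dots\ge\rho_d$. They sum to $R$. The number $k$ of positive rates satisfies
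$$k\le\min\{d,1+R/\eta\},\qquad k\theta\le D^*.$$

Put $\sigma_i=e^{-2\rho_i}$. Since $\sum_i(r_i-\rho_i)=0$ and $|r_i-\rho_i|\le\eta$,
$$\langle\lambda,\sigma\rangle-D^*=\theta\sum_{i\text{ active}}\Big[e^{2(r_i-\rho_i)}-1-2(r_i-\rho_i)\Big]\le3\eta^2D^*=\frac\varepsilon2D^*.$$

Let $\tau=16(1+R/k)/\varepsilon^2$ and $t=d\tau/\theta$. In (10) for $\Gamma=\Gamma(\lambda,-t\sigma)$, only rows $i\le k$ contribute. In these rows $\lambda_i\le e\,\theta e^{2\rho_i}$. Using (13),
$$\Gamma\le\frac12\sum_{i\le k}\sum_{j>i}\ln\Big(\frac{61\,\tau d}{d-i+1}\,e^{2(\rho_i-\rho_j)}\Big)\le(d-1)R+\frac{kd}2\ln(90\tau).\tag{14}$$
For $\tau\ge16$ we have $\ln(90\tau)\le2\sqrt\tau$, so
$$\frac\Gamma t\le k\theta\Big(\frac R{k\tau}+\frac1{\sqrt\tau}\Big)\le\frac\varepsilon2D^*.$$
By Theorem 2, the triple $(\ell(\Gamma),R,(1+\varepsilon)D^*)$ is achievable.

Finally, $k\ln(1+R/k)$ is at most $R$, and it is also at most $d\ln(1+R)$. Substituting the first bound in (14) gives the stated order of $B^*$. Substituting the second gives the slope $d-1$. ∎

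For fixed $\varepsilon$, the worst-case feedback therefore costs as much as $\Theta(d)$ compressed samples. The total $O(d^2)+nR$ of [1] becomes $(n+O(d))R$, up to logarithmic terms. The feedback is linear in $d$ when $R$ is bounded. On the other hand, no budget that depends only on $d$ suffices at all rates.

## 6 Conclusion

We have determined the cost of the covariance exchange that precedes inner-product compression. It is governed by a spherical integral, which lies within a factor of ten of an explicit sum over pairs of eigenvalues in every dimension. This gives the correction (1) to reverse water-filling and the order of the worst-case feedback. The lower bounds of Theorems 5 and 6 allow arbitrary decoders and any number of rounds.

The lower bounds remain valid when the receiver does not know $Q_x$, but our schemes assume that it does. Like the optimal code of [1], they are also not computationally efficient. Removing these two restrictions remains open.
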